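\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
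\newcommand{\diff}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\med}{med}

\title[Photoacoustic tomography with few detectors]{Compressed sensing photoacoustic tomography with fewer detectors than nonzero coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{35R30, 94A20}

\begin{document}

\begin{abstract}
In photoacoustic tomography, an initial pressure is reconstructed from the acoustic wave that it sends to a surface around the tissue. Felisi proved that a pressure with $s$ nonzero wavelet coefficients up to scale $j_0$ can be stably recovered from about $s\,j_0\log^3 s$ small detectors placed at random. We show that about $\kappa\log^2 s$ detectors suffice at every resolution, where $\kappa\leq s$ is the largest number of active wavelets of one scale whose waves reach a point of the surface simultaneously. The reconstruction takes polynomial time, and its error is at most a constant times the sum of the noise level and the best $L^2$ approximation error. For images with a small, smooth, uniformly convex inclusion, a bound linear in $s$ allows no subsampling, while ours asks for the square root of the size of the full array, up to logarithms. Lower bounds show that the dependence on $\kappa$ is optimal up to logarithmic factors.
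\end{abstract}

\maketitle

\section{Introduction}
Photoacoustic tomography (PAT) images the optical absorption of biological tissue by acoustic means. A short laser pulse heats the tissue, the resulting expansion launches a pressure wave, and transducers around the body record this wave as a function of time. The image is the pressure at time zero; see \cite{KK} for a survey. Every transducer position costs hardware or scanning time, so one would like to know how few positions are enough.

\subsection{Mathematical model and sampling issues}
We work in free space with unit sound speed. The pressure solves
\begin{equation}\label{eq:wave}
 u_{tt}-\Delta u=0\ \text{ in }\bR^3\times(0,+\infty),\qquad u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=0,
\end{equation}
where $u_0$ is supported in the unit ball $B_1$. A closed surface $\Sigma$ around $B_1$ is divided into detectors $E_1,\dots,E_N$, each of which returns its spatial average of $u$ for $t\in(0,T)$. To resolve wavelets up to scale $j_0$ one takes detectors of diameter $\lesssim2^{-j_0}$, so that $N\gtrsim2^{2j_0}$. Only $m$ detectors, drawn at random, are read, with noise of size $\beta$.

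The first recovery guarantee for this model is due to Felisi \cite[Theorem 2.4]{Fe}. It assumes that the problem with complete data is stable and that the detectors have bounded eccentricity. If
\begin{equation}\label{eq:old-m}
 m\gtrsim s\max\{j_0\log^3s,\log(1/\gamma)\},
\end{equation}
then, with probability $1-\gamma$, $\ell^1$-minimization returns $\widehat u$ with
\begin{equation}\label{eq:old-error}
 \|u_0-\widehat u\|_{L^2}\lesssim\frac{\sigma_s(P_{\leq j_0}u_0)_1}{\sqrt s}+\beta+\max\{1,(\min_i|E_i|)^{-1/2}\}\,\|u_0-P_{\leq j_0}u_0\|_{L^2}.
\end{equation}
Here $P_{\leq j_0}$ is the projection on the scales $j\leq j_0$, and $\sigma_s(\cdot)_1$ is the $\ell^1$ error of best $s$-term approximation of the wavelet coefficients.

Two features limit the use of this theorem. First, a jump across a surface activates about $2^{2j_0}$ wavelets, so for piecewise smooth images \eqref{eq:old-m} asks for the whole array. Second, the truncation error in \eqref{eq:old-error} is amplified by a factor $\gtrsim2^{j_0}$. For this reason the application to vascular imaging was left open in \cite[Example/Outlook 2.8]{Fe}.

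\subsection{Main contribution}
A detector records a whole time trace, and wavelets at different distances from it contribute at different times. This suggests counting only the wavelets that arrive together. We call a set of wavelets \emph{$(s,\kappa)$-sparse} if it has at most $s$ elements and if, for every $j$, each spherical shell of thickness $2^{-j}$ centered on $\Sigma$ contains at most $\kappa$ of its elements of scale $j$. Every set of $s$ wavelets is $(s,s)$-sparse, but $\kappa$ can be as small as $s2^{-j_0}$.

The following is an informal version of Theorem~\ref{thm:main}.

\begin{theorem*}
Assume that the problem with complete data is stable, that $\diam(E_i)\lesssim2^{-j_0}$, and that
\[
 m\gtrsim\kappa\max\{\log^2(2s),\log(1/\gamma)\}.
\]
Then a polynomial-time procedure returns, with probability $1-\gamma$, a function $\widehat u$ with
\[
 \|u_0-\widehat u\|_{L^2}\lesssim\sigma_{s,\kappa}(u_0)_2+\beta,
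\]
where $\sigma_{s,\kappa}(u_0)_2$ is the $L^2$ distance from $u_0$ to the $(s,\kappa)$-sparse signals with scales $j\leq j_0$.
\end{theorem*}

For $\kappa=s$ the prior is ordinary sparsity. Already in this case the theorem replaces $j_0\log^3s$ by $\log^2s$, replaces the $\ell^1$ approximation error by the $\ell^2$ error, and removes both the amplification of the truncation error and the eccentricity condition. For structured signals the gain is a power of $s$. The table gives the number of detectors, up to powers of $j_0$, in Examples~\ref{ex:inclusion}--\ref{ex:random}.
\begin{center}
\begin{tabular}{lcc}
\hline
Signal & Condition \eqref{eq:old-m} & Theorem~\ref{thm:main}\\
\hline
small convex inclusion & $2^{2j_0}$ & $2^{j_0}$\\
straight vessel of width $\asymp2^{-j_0}$ & $2^{j_0}$ & $2^{j_0/2}$\\
$s$ scattered wavelets of scale $j_0$ & $s$ & $1+s2^{-j_0}$\\
\hline
\end{tabular}
\end{center}

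We also prove lower bounds that apply to every reconstruction method (Theorem~\ref{thm:lower}). In the ranges of parameters given there, one needs $m\gtrsim\kappa\log(1/\gamma)$ random detectors, and $m\gtrsim\kappa\log s$ detectors however they are placed. A gap of one factor $\log s$ remains in the second case.

\begin{remark}
The setting differs from that of \cite{Fe} in two ways. The reconstruction is a thresholding algorithm, and we claim nothing new about $\ell^1$-minimization. Also, the noise in one measurement must be independent of the other measurements. This covers every fixed noise of size $\beta$, as well as unbounded random noise and noise that depends on the signal and on the position of its own detector. It does not cover noise chosen after inspecting the entire sample.
\end{remark}

\subsection{Comparison with the literature}
Compressed sensing (CS) has been used in PAT at least since \cite{PL}; see also \cite{Sa,Ar,ACS}. The result of \cite{Fe} rests on the abstract theory of \cite{split1,split2}, and through it on the restricted isometry property. For scalar samples, the logarithmic factors in restricted isometry estimates have been reduced in \cite{HR,BIK}, and the truncation error has recently been bounded by averages of $L^2$ tails in \cite{ABG}. In all these results the number of samples is at least linear in $s$.

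The closest work on sample counts that depend on the support concerns random blocks of rows of an isometry. Boyer, Bigot and Weiss \cite{BBW} prove exact recovery under a condition involving two quantities attached to the support. Adcock, Boyer and Brugiapaglia \cite{ABB} reach the quantity that governs least squares with known support, namely the squared norm of a block restricted to the support. Our $\kappa$ is a geometric bound for that quantity. Their theorems assume random signs, involve the logarithm of the ambient dimension, and amplify the noise by $\sqrt s$. Ours has none of these features and does not need an isometry. For scattered particles in discrete tomography, an average-case analysis is given in \cite{PS}.

Our algorithm combines several known ideas. Its core is model-based iterative hard thresholding \cite{BCDH} with an approximate projection \cite{HIS}, and we enlarge the model to compensate for the condition number as in \cite{JTK}. Coordinatewise medians are standard in sketching \cite{CCF} and are used with fresh samples for the sparse Fourier transform in \cite{NSW}. Selection among candidates by medians is familiar from robust statistics \cite{HS}. Detecting a support from a jump in the sorted coefficients appears in \cite{WY}, and reusing randomness after making intermediate results canonical goes back to \cite{SZ}. The counting argument in our second lower bound is in the spirit of \cite{DIPW}.

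\subsection{Main elements in the analysis}
The proof has three ingredients.
\begin{itemize}
\item A \emph{Bessel inequality for shells}. The traces at one point of wavelets from distinct shells are almost orthogonal, also across scales. We obtain this from the pointwise bound in the proof of \cite[Proposition 3.4]{Fe} and a cancellation argument of vaguelette type \cite{Do}. It replaces $s$ by $\kappa$.
\item An \emph{$\ell^8$ estimate for the back-projection}. Two distant wavelets are heard simultaneously only on a thin strip of $\Sigma$. Consequently only polynomially many coefficients, in terms of $s$, are likely to be mistaken for active ones. This removes $j_0$.
\item An \emph{abstract recovery theorem} that uses these two estimates in place of restricted isometry. Thresholding with fresh samples at each step would need more detectors as the accuracy increases. We restart the iteration from level sets of the unknown coefficients. There are at most $s+1$ such sets and they are not random, so the same samples serve for all restarts.
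\end{itemize}

\subsection{Structure of the paper}
Sec.~\ref{sec:setting} describes the setting and the reconstruction, and states the upper and lower bounds with examples. Sec.~\ref{sec:proofs} contains the proofs, except for an area estimate that is postponed to Appendix~\ref{app:slab}.

\section{Setting and main result}\label{sec:setting}
All functions are real valued; complex signals are handled through their real and imaginary parts. Unless stated otherwise, constants depend only on the wavelet basis and on the objects $\Omega_1,\Omega,T,c_U,C_U$ of Assumption~\ref{ass:stab}. A norm without subscript is the norm of $L^2(0,T)$.

\subsection{Wavelet dictionary and sparsity}
Let $\phi^0=\psi$ and $\phi^1=\phi$ be a compactly supported orthonormal scaling function and wavelet of class $C^2$. In particular $\sum_{n\in\bZ}\psi(\cdot-n)=1$ and $\int\phi=0$. The functions
\[
 \phi_\lambda(y)=2^{3j/2}\prod_{k=1}^3\phi^{\epsilon_k}(2^jy_k-n_k),\qquad\lambda=(j,n,\epsilon),
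\]
with $j\geq0$, $n\in\bZ^3$, $\epsilon\in\{0,1\}^3$, and $\epsilon\neq0$ if $j\geq1$, form an orthonormal basis of $L^2(\bR^3)$. Let $\Lambda_j$ be the set of indices of scale $j$ for which $\supp\phi_\lambda$ meets $B_1$, and fix $z_\lambda\in B_1\cap\supp\phi_\lambda$ for each of them. Let $K\supset\overline{B_1}$ be the closure of the union of all these supports. For some $R>0$, all $\lambda\in\Lambda_j$ and all $z\in\bR^3$,
\begin{equation}\label{eq:wavelets}
\begin{gathered}
 \supp\phi_\lambda\subset B_{R2^{-j}}(z_\lambda),\qquad\|\nabla^k\phi_\lambda\|_{L^\infty}\lesssim2^{(3/2+k)j}\quad(k=0,1,2),\\
 \#\{\lambda'\in\Lambda_j\colon|z_{\lambda'}-z|\leq2^{-j}\}\lesssim1.
\end{gathered}
\end{equation}
Fix $j_0\geq1$, put $\Lambda\coloneqq\bigcup_{j\leq j_0}\Lambda_j$, and let $\cM_{\leq j_0}$ be the span of $(\phi_\lambda)_{\lambda\in\Lambda}$. Applying \eqref{eq:wavelets} on each scale and summing over the scales gives
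\begin{equation}\label{eq:bernstein}
 \|v\|_{H^k}\lesssim2^{kj_0}\|v\|_{L^2},\qquad v\in\cM_{\leq j_0},\ k=1,2.
\end{equation}

Let $\Omega\supset K$ be a smooth bounded domain and $\Sigma\coloneqq\partial\Omega$. A \emph{shell} is an index set
\[
 \Lambda_j(x,l)\coloneqq\{\lambda\in\Lambda_j\colon l\leq2^j|x-z_\lambda|<l+1\},\qquad j\leq j_0,\ x\in\Sigma,\ l\in\bZ.
\]

\begin{definition}
Let $1\leq\kappa\leq s\leq|\Lambda|$ be integers. A set $S\subset\Lambda$ is \emph{$(s,\kappa)$-sparse} if $|S|\leq s$ and $S$ has at most $\kappa$ elements in each shell. If $P_S$ denotes the orthogonal projection on the span of $(\phi_\lambda)_{\lambda\in S}$, we set
\[
 \sigma_{s,\kappa}(u)_2\coloneqq\min\{\|u-P_Su\|_{L^2}\colon S\subset\Lambda\text{ is $(s,\kappa)$-sparse}\}.
\]
\end{definition}
This quantity includes the error due to the scales $j>j_0$.

\subsection{PDE model for PAT}
For $v\in C_c^2(\bR^3)$, let $Uv$ be the restriction to $\Sigma\times(0,T)$ of the solution of \eqref{eq:wave} with datum $v$. Kirchhoff's formula reads
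\begin{equation}\label{eq:kirchhoff}
 Uv(x,t)=\partial_t\big(t\,\cS_xv(t)\big),\qquad\cS_xv(t)\coloneqq\frac1{4\pi}\int_{\mathbb S^2}v(x+t\omega)\,\diff\omega.
\end{equation}
We keep the stability hypothesis of \cite[Assumption 2.1]{Fe}.

\begin{assumption}\label{ass:stab}
There are an open set $\Omega_1$ with $K\subset\Omega_1\Subset\Omega$ and constants $T,c_U,C_U>0$ such that, for all $v\in C_c^2(\Omega_1)$,
\[
 c_U\|v\|_{L^2}\leq\|Uv\|_{L^2(\Sigma\times(0,T))}\leq C_U\|v\|_{L^2},\qquad\|Uv\|_{L^2(0,T;H^1(\Sigma))}\leq C_U\|v\|_{H^1}.
\]
\end{assumption}
It holds for large $T$ when $\Omega$ is strictly convex, by \cite[Proposition 2.2]{Fe}, which builds on \cite{HN}. We extend $U$ to $L^2(\Omega_1)$ by continuity.

\subsection{Detectors and measurements}
The \emph{detectors} $E_1,\dots,E_N$ are measurable sets of positive area that partition $\Sigma$ up to null sets. Their shape is arbitrary. Put
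\[
 F_iv(t)\coloneqq\frac1{|E_i|}\int_{E_i}Uv(x,t)\,\diff\sigma(x),\qquad\nu_i\coloneqq\frac{|E_i|}{|\Sigma|}.
\]
The \emph{measurements} are $y_k\coloneqq F_{i_k}u_0+\varepsilon_k\in L^2(0,T)$ for $k=1,\dots,m$, where
\begin{equation}\label{eq:noise}
 \text{the pairs $(i_k,\varepsilon_k)$ are independent},\qquad i_k\sim\nu,\qquad\bE\|\varepsilon_k\|^2\leq\beta^2.
\end{equation}
The noise $\varepsilon_k$ need not be centered, and it may depend on $i_k$ and $u_0$. In wavelet coordinates the measurement operators are
\[
 A_i\colon\bR^\Lambda\to L^2(0,T),\qquad A_ig\coloneqq F_i\Big(\sum_{\lambda\in\Lambda}g_\lambda\phi_\lambda\Big).
\]

\subsection{Reconstruction procedure}\label{sec:procedure}
Set
\[
 a\coloneqq\frac{c_U^2}{4|\Sigma|},\qquad b\coloneqq\frac{C_U^2}{|\Sigma|},\qquad\theta\coloneqq\frac a{4b},\qquad M\coloneqq\lceil2/\theta^2\rceil.
\]
Let $C_*$ be a large constant, fixed in Sec.~\ref{sec:abstract}. Let $n\coloneqq\lceil C_*\kappa\rceil$, let $L$ be the least odd integer with $L\geq C_*\log(2s)$, and let $J$ be the largest odd integer with $4nJL\leq m$. Take four disjoint groups $\cG_1,\dots,\cG_4\subset\{1,\dots,m\}$ of size $nJL$. All subdivisions of the groups are fixed in advance, and ties are broken by fixed measurable rules.

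\smallskip\noindent\emph{Thresholding.}
For $j\leq j_0$, let $\Sigma_j$ be a maximal $2^{-j}$-separated subset of $\Sigma$. For $t\geq1$ define the polytope
\[
 \cW_t\coloneqq\Big\{w\in[0,1]^\Lambda\colon\sum_{\lambda\in\Lambda}w_\lambda\leq ts,\ \sum_{\lambda\in\Lambda_j(x,l)}w_\lambda\leq t\kappa\ \text{ for }j\leq j_0,\ x\in\Sigma_j,\ l\in\bZ\Big\}.
\]
Given $g\in\bR^\Lambda$, let $w$ maximize $\sum_\lambda w_\lambda g_\lambda^2$ over $\cW_M$. We obtain $\cT(g)$ from $g$ by setting to zero the entries with $w_\lambda<1/2$. Thus $\one_{\supp\cT(g)}\in\cW_{2M}$.

\smallskip\noindent\emph{Scores.}
Divide each of $\cG_3$ and $\cG_4$ into $JL$ blocks of size $n$. The \emph{score} of $g$ on one of these groups is the median, over its blocks $I$, of $\big(\frac1n\sum_{k\in I}\|y_k-A_{i_k}g\|^2\big)^{1/2}$.

\smallskip\noindent\emph{Refinement.}
To a set $Q\subset\Lambda$ we associate a vector $\cR(Q)$ in three steps.
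\begin{enumerate}
\item Divide $\cG_1$ into $J$ blocks $I_1,\dots,I_J$ of size $nL$. For each $r\leq J$, minimize $\sum_{k\in I_r}\|y_k-A_{i_k}g\|^2$ over the vectors $g$ supported in $Q$, and let $g^{r,0}$ be the image of the minimizer under $\cT$.
\item Divide $\cG_2$ into $L$ batches, each made of $J$ blocks of size $n$. For $r\leq J$ and $l=1,\dots,L$, put
\begin{equation}\label{eq:step}
 g^{r,l}\coloneqq\cT\Big(g^{r,l-1}+\frac1b\med_I\frac1n\sum_{k\in I}A_{i_k}^*(y_k-A_{i_k}g^{r,l-1})\Big),
\end{equation}
where the median is taken coordinatewise over the blocks $I$ of the $l$-th batch.
\item Let $\cR(Q)$ be the vector with the smallest score on $\cG_3$ among the $g^{r,l}$, $1\leq r\leq J$, $0\leq l\leq L$.
\end{enumerate}

\smallskip\noindent\emph{Restarts.}
Start from $Q_0=\emptyset$. Given $Q_k$, compute $g=\cR(Q_k)$, and stop if $|Q_k|=s$. Otherwise let $g_1^*\geq g_2^*\geq\cdots$ be the moduli of the entries of $g$, followed by zeros. Choose $l$ with $|Q_k|<l\leq s$ that maximizes $g_l^*-g_{l+1}^*$, and let $Q_{k+1}$ consist of the indices of the $l$ largest moduli. At the end, let $\widehat f$ be the vector with the smallest score on $\cG_4$ among the $\cR(Q_k)$, and return
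\[
 \widehat u\coloneqq\sum_{\lambda\in\Lambda}\widehat f_\lambda\phi_\lambda.
\]

There are at most $s+1$ calls to $\cR$. In total the procedure solves $O(sm)$ linear programs and least squares problems, each with $O(2^{3j_0})$ variables and constraints. It needs neither $\beta$ nor a bound on the approximation error.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:stab} hold. There are constants $\mu\in(0,1]$ and $C_*,C_0,C_1>0$, depending only on the wavelet basis and on $\Omega_1,\Omega,T,c_U,C_U$, with the following property. Let $j_0\geq1$, $1\leq\kappa\leq s\leq|\Lambda|$ and $\gamma\in(0,1)$. Assume that
\begin{equation}\label{eq:diam}
 \diam(E_i)\leq\mu2^{-j_0},\qquad i=1,\dots,N,
\end{equation}
and that
\begin{equation}\label{eq:m}
 m\geq C_0\,\kappa\max\{\log^2(2s),\log(1/\gamma)\}.
\end{equation}
Then, for each $u_0\in L^2(B_1)$ with measurements as in \eqref{eq:noise}, the output of the procedure of Sec.~\ref{sec:procedure} satisfies, with probability at least $1-\gamma$,
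\begin{equation}\label{eq:error}
 \|u_0-\widehat u\|_{L^2}\leq C_1\big(\sigma_{s,\kappa}(u_0)_2+\beta\big).
\end{equation}
In particular, the recovery is exact if $u_0$ is $(s,\kappa)$-sparse and $\beta=0$.
\end{theorem}

\begin{remark}[Ordinary sparsity]
Take both sparsity parameters equal to $s'\coloneqq\min\{2s,|\Lambda|\}$. Every coefficient of $P_{\leq j_0}u_0$ beyond the $2s$ largest has modulus at most $\sigma_s(P_{\leq j_0}u_0)_1/s$. Hence
\[
 \sigma_{s',s'}(u_0)_2\leq\frac{\sigma_s(P_{\leq j_0}u_0)_1}{\sqrt s}+\|u_0-P_{\leq j_0}u_0\|_{L^2}.
\]
So, up to constants, \eqref{eq:old-m} implies \eqref{eq:m} for $s\geq3$, and \eqref{eq:error} implies \eqref{eq:old-error}.
\end{remark}

\begin{remark}[Sampling in time]\label{rem:time}
The theorem remains true if one records only the averages of each $y_k$ over $\lceil T2^{j_0}/\mu\rceil$ equal subintervals of $(0,T)$. This is checked at the end of Sec.~\ref{sec:proof-main}.
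\end{remark}

The examples rely on a simple count, with constants that may depend on the objects involved. Let $X\subset B_1$ be a compact smooth curve ($d=1$) or surface ($d=2$) such that, for some $\alpha\in[0,1]$,
\begin{equation}\label{eq:contact}
 \cH^d\big(\{y\in X\colon||x-y|-t|\leq\rho\}\big)\lesssim\rho^\alpha,\qquad x\in\Sigma,\ t,\rho>0.
\end{equation}
Let $2^{-j}\leq\rho\lesssim1$ and consider the $\lambda\in\Lambda_j$ with $\operatorname{dist}(z_\lambda,X)\leq\rho$. The sets $X\cap B_{2\rho}(z_\lambda)$ have measure $\gtrsim\rho^d$ and overlap $\lesssim(2^j\rho)^3$ times. So there are $\lesssim(2^j\rho)^3\rho^{-d}$ such indices, and $\lesssim(2^j\rho)^3\rho^{\alpha-d}$ of them in any shell.

\begin{example}[Piecewise smooth images]\label{ex:inclusion}
Let $u_0=u_1+u_2\one_D$ with $u_1,u_2\in C_c^1(B_1)$, where $D\Subset B_1$ is a smooth convex body whose principal radii of curvature are smaller than $\operatorname{dist}(D,\Sigma)$. At a critical point of $y\mapsto|x-y|^2/2$ on $\partial D$, the Hessian has eigenvalues $1\pm|x-y|k_1$ and $1\pm|x-y|k_2$, with the same choice of sign, where $k_1,k_2$ are the principal curvatures. All critical points are therefore nondegenerate extrema. The Morse lemma and compactness give \eqref{eq:contact} for $X=\partial D$ with $\alpha=1$.

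Let $S$ contain all indices of scale $j\leq j_0/2$, and those of scale $j\leq j_0$ with $\operatorname{dist}(z_\lambda,\partial D)\leq R2^{-j}$. It is $(s,\kappa)$-sparse with $s\asymp2^{2j_0}$ and $\kappa\asymp2^{j_0}$. The coefficients of scale $j$ are $O(2^{-3j/2})$ near $\partial D$ and $O(2^{-5j/2})$ elsewhere, so $\|u_0-P_Su_0\|_{L^2}\lesssim2^{-j_0/2}$. Thus
\[
 m\asymp j_0^2\,2^{j_0}\quad\text{detectors give}\quad\|u_0-\widehat u\|_{L^2}\lesssim2^{-j_0/2}+\beta
\]
with high probability. For an array of $N\asymp2^{2j_0}$ detectors, this is $m\asymp\sqrt N\log^2N$. By Remark~\ref{rem:time}, only $O(s\log^2s)$ real numbers have to be recorded.
\end{example}

\begin{example}[Vascular imaging]\label{ex:vessel}
Let $u_0$ be supported in the $\delta$-neighborhood of a curve $X$, with $\delta$ small and $\|u_0\|_{H^1}\lesssim\delta^{-1}\|u_0\|_{L^2}$. The arc length measure mollified at scale $\delta$ is of this kind. Fix $\epsilon\in(0,1)$ and take $2^{-j_0}\asymp\epsilon\delta$. The truncation error is then $\lesssim2^{-j_0}\|u_0\|_{H^1}\lesssim\epsilon\|u_0\|_{L^2}$, and the count above gives $s\lesssim\epsilon^{-3}\delta^{-1}$ and $\kappa\lesssim\epsilon^{-3}\delta^{\alpha-1}$. Hence
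\[
 m\asymp\epsilon^{-3}\delta^{\alpha-1}\log^2\frac1{\epsilon\delta}\quad\text{detectors give}\quad\|u_0-\widehat u\|_{L^2}\lesssim\epsilon\|u_0\|_{L^2}+\beta,
\]
uniformly in the width $\delta$. Every curve satisfies \eqref{eq:contact} with $\alpha=0$, which proves the detector count anticipated in \cite[Example/Outlook 2.8]{Fe}, with a small relative error. For a segment one can take $\alpha=1/2$.
\end{example}

\begin{example}[Scattered absorbers]\label{ex:random}
Draw $s$ indices uniformly from $\Lambda_{j_0}$ and assign them arbitrary coefficients. A shell contains a fraction $\lesssim2^{-j_0}$ of $\Lambda_{j_0}$, and it is covered by three of the $O(2^{3j_0})$ nonempty shells centered on $\Sigma_{j_0}$. By Chernoff's bound, $\kappa\lesssim s2^{-j_0}+j_0$ with high probability. For instance, $O(j_0^3)$ detectors recover $2^{j_0}$ coefficients.
\end{example}

\subsection{Lower bounds}
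Fix $C_1>0$. A map $(i_k,y_k)_{k\leq m}\mapsto\widehat u$, possibly randomized, is called \emph{$\gamma$-reliable} if $\|u_0-\widehat u\|_{L^2}\leq C_1\beta$ holds with probability at least $1-\gamma$ whenever $u_0\in L^2(B_1)$, $\sigma_{s,\kappa}(u_0)_2=0$, and the noise satisfies \eqref{eq:noise}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:stab} hold and let $\diam(E_i)\leq2^{-j_0}$ for all $i$. There are $c,C>0$, depending also on $C_1$, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $C\leq\kappa\leq\min\{s,c2^{j_0/2}\}$ and a $\gamma$-reliable map exists, then $m\geq c\,\kappa\log\frac1{2\gamma}$.
\item[(ii)] If $C\log(2s)\leq\kappa\leq s^{2/3}$, $s\leq c\kappa2^{j_0}$, and a $\frac12$-reliable map exists, then $m\geq c\,\kappa\log(2s^2/\kappa^3)$. The same is true if the $i_k$ have arbitrary laws, and in particular if they are deterministic.
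\end{enumerate}
\end{theorem}
For $\kappa\leq\sqrt s$, the bound in (ii) is $m\gtrsim\kappa\log s$. Part (i) with $\kappa=s$ shows that no guarantee in terms of $s$ alone can be sublinear for randomly placed detectors.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the main result}\label{sec:proof-main}
The analysis of the procedure uses only three properties of the operators $A_i$. In (a) and (c), the index $i$ is random with law $\nu$.
\begin{enumerate}
\item[(a)] The matrix $G\coloneqq\bE A_i^*A_i$ satisfies $aI\leq G\leq bI$.
\item[(b)] For all $i$, $t\geq1$, $w\in\cW_t$ and $q\in L^2(0,T)$,
\[
 \sum_{\lambda\in\Lambda}w_\lambda(A_i^*q)_\lambda^2\leq Bt\kappa\|q\|^2.
\]
\item[(c)] For every random $q\in L^2(0,T)$, which may depend on $i$,
\[
 \big\|\big(\bE|(A_i^*q)_\lambda|\big)_{\lambda\in\Lambda}\big\|_{8}^2\leq B\,\bE\|q\|^2.
\]
\end{enumerate}

\begin{theorem}\label{thm:abstract}
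Assume \textup{(a), (b)} and \textup{(c)}. There are $C_*,C_0,C$, depending only on $a,b,B$, with the following property. Let $f\in\bR^\Lambda$ be supported in a set $S$ with $\one_S\in\cW_1$. Let $y_k=A_{i_k}f+\tilde\varepsilon_k$, where the pairs $(i_k,\tilde\varepsilon_k)$ are independent, $i_k\sim\nu$ and $\bE\|\tilde\varepsilon_k\|^2\leq\eta^2$. If \eqref{eq:m} holds, then $\|\widehat f-f\|_2\leq C\eta$ with probability at least $1-\gamma$.
\end{theorem}

This is proved in Sec.~\ref{sec:abstract}. Here we verify its hypotheses. The first one is the balancing property of \cite[Proposition 3.2]{Fe}, for which eccentricity turns out to be irrelevant.

\begin{proposition}\label{prop:balancing}
If $\mu$ is small enough, then \eqref{eq:diam} implies \textup{(a)}. Moreover, $\bE\|F_iv\|^2\leq b\|v\|_{L^2}^2$ for all $v\in L^2(\Omega_1)$.
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projection of $L^2(\Sigma)$ on the functions that are constant on each detector. Then $\bE\|F_iv\|^2=|\Sigma|^{-1}\|PUv\|^2_{L^2(\Sigma\times(0,T))}$, which gives the upper bounds.

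Put $\rho\coloneqq\mu2^{-j_0}$ and take a maximal $\rho$-separated subset of $\Sigma$. For small $\mu$, the geodesic balls $D_k$ of radius $3\rho$ around its points have bounded overlap, and each detector lies in one of them. Assign each detector to one such ball. For $\varphi\in H^1(\Sigma)$, the mean of $\varphi$ on $E_i$ is its best constant approximation there, so it is at least as good as the mean $\varphi_{D_k}$ on the assigned ball. By the Poincar\'e inequality,
\[
 \|\varphi-P\varphi\|_{L^2(\Sigma)}^2\leq\sum_k\int_{D_k}|\varphi-\varphi_{D_k}|^2\,\diff\sigma\lesssim\rho^2\|\varphi\|_{H^1(\Sigma)}^2.
\]
Assumption~\ref{ass:stab} and \eqref{eq:bernstein} now give $\|(I-P)Uv\|_{L^2}\lesssim\mu\|v\|_{L^2}$ for $v\in\cM_{\leq j_0}$. For small $\mu$ we get $\|PUv\|_{L^2}\geq\frac34c_U\|v\|_{L^2}$, and so $G\geq\frac94aI$.
\end{proof}

For (c) we need to know that thin slabs through $B_1$ cut small areas out of $\Sigma$. We deduce this from Assumption~\ref{ass:stab} in Appendix~\ref{app:slab}.

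\begin{lemma}\label{lem:slab}
There is $\tau_0>0$ such that, for all $z\in B_1$, $\mathbf n\in\mathbb S^2$ and $\delta>0$,
\[
 \big|\{x\in\Sigma\colon|x-z|\leq T+\tau_0,\ |(x-z)\cdot\mathbf n|\leq\delta\}\big|\lesssim\delta.
\]
\end{lemma}

\begin{proposition}\label{prop:coherence}
Properties \textup{(b)} and \textup{(c)} hold with a constant $B$ that is independent of $j_0$, $s$, $\kappa$ and the detectors.
\end{proposition}

\begin{proof}
\emph{Step 1: traces of wavelets.} The part of a sphere inside a ball of radius $\rho$ has area at most $4\pi\rho^2$. Hence, if $x\in\Sigma$ and $v$ is supported in $K\cap B_\rho(z)$, then
\begin{equation}\label{eq:means}
 |\cS_xv|\lesssim\rho^2\|v\|_{L^\infty},\qquad\cS_xv(t)=0\ \text{ for }t>0\text{ with }\big|t-|x-z|\big|>\rho.
\end{equation}
Here we used that, for $t>0$, $\cS_xv(t)$ vanishes unless $\operatorname{dist}(K,\Sigma)\leq t\leq\diam\Omega$. Define $v_{x,\lambda}\coloneqq\partial_t(t\,\cS_x\phi_\lambda)$ on the whole half-line $(0,+\infty)$. By \eqref{eq:wavelets} and \eqref{eq:means}, for $\lambda\in\Lambda_j$ this function is supported within distance $R2^{-j}$ of $|x-z_\lambda|$, and
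\begin{equation}\label{eq:traces}
 |v_{x,\lambda}|\lesssim2^{j/2},\qquad|v_{x,\lambda}'|\lesssim2^{3j/2},\qquad\int_0^\infty v_{x,\lambda}\,\diff t=0.
\end{equation}
Extending $q\in L^2(0,T)$ by zero, we see from \eqref{eq:kirchhoff} that
\begin{equation}\label{eq:adjoint}
 (A_i^*q)_\lambda=\frac1{|E_i|}\int_{E_i}\langle q,v_{x,\lambda}\rangle\,\diff\sigma(x).
\end{equation}

\emph{Step 2: a Bessel inequality.} Let $\Psi_{j,l}(x,q)$ be the maximum of $|\langle q,v_{x,\lambda}\rangle|$ over $\lambda\in\Lambda_j(x,l)$, and $0$ if the shell is empty. We claim that
\begin{equation}\label{eq:bessel}
 \sum_{j,l}\Psi_{j,l}(x,q)^2\lesssim\|q\|^2.
\end{equation}
Choose a maximizer in each nonempty shell and call its trace $v_{j,l}$. If $j\leq j'$, then $v_{j',l'}$ has mean zero and $v_{j,l}$ oscillates by $\lesssim2^{3j/2}2^{-j'}$ on its support. So
\[
 |\langle v_{j,l},v_{j',l'}\rangle|\lesssim2^{3j/2}2^{-j'}\|v_{j',l'}\|_{L^1}\lesssim2^{-3(j'-j)/2}.
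\]
For any $j,l,j'$, the supports of $v_{j,l}$ and $v_{j',l'}$ meet for $\lesssim\max\{1,2^{j'-j}\}$ values of $l'$. The absolute row sums of the Gram matrix of $(v_{j,l})$ are therefore $\lesssim\sum_{j'}2^{-|j-j'|/2}\lesssim1$. By Schur's test this matrix has bounded norm, which gives \eqref{eq:bessel}.

\emph{Step 3: proof of \textup{(b)}.} Every shell of scale $j$ is covered by three shells centered at a point of $\Sigma_j$. Thus, for $w\in\cW_t$ and $x\in\Sigma$,
\[
 \sum_\lambda w_\lambda\langle q,v_{x,\lambda}\rangle^2\leq3t\kappa\sum_{j,l}\Psi_{j,l}(x,q)^2\lesssim t\kappa\|q\|^2.
\]
We conclude by \eqref{eq:adjoint} and Jensen's inequality.

\emph{Step 4: proof of \textup{(c)}.} Given $(i,q)$, draw $x$ uniformly from $E_i$. Then $x$ is uniform on $\Sigma$, and $\bE|(A_i^*q)_\lambda|\leq\alpha_\lambda\coloneqq\bE|\langle q,v_{x,\lambda}\rangle|$ by \eqref{eq:adjoint}. Fix $j$. For $\lambda\in\Lambda_j$, let $\chi_\lambda$ be the indicator of the event $|x-z_\lambda|\leq T+R2^{-j}$, outside which $\langle q,v_{x,\lambda}\rangle=0$. Let $\pi_{\lambda\lambda'}$ be the probability that $\chi_\lambda=\chi_{\lambda'}=1$ and that $\lambda,\lambda'$ lie in the same shell centered at $x$. We claim that
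\begin{equation}\label{eq:collision}
 \pi_{\lambda\lambda'}\lesssim(1+2^j|z_\lambda-z_{\lambda'}|)^{-1}.
\end{equation}
This is trivial if $2^j|z_\lambda-z_{\lambda'}|\leq1$. It is also trivial if $R2^{-j}>\tau_0$, since then $2^j\lesssim1$. In the remaining case let $z\in B_1$ be the midpoint of $z_\lambda$ and $z_{\lambda'}$. On the event in question, $|x-z|\leq T+\tau_0$ and
\[
 2|(x-z)\cdot(z_\lambda-z_{\lambda'})|=\big||x-z_\lambda|^2-|x-z_{\lambda'}|^2\big|\lesssim2^{-j},
\]
so \eqref{eq:collision} follows from Lemma~\ref{lem:slab}.

By \eqref{eq:collision} and \eqref{eq:wavelets}, $\sum_{\lambda'}\pi_{\lambda\lambda'}^4\lesssim1$. The symmetric matrix $\pi$ is therefore bounded from $\ell^1$ to $\ell^4$ and from $\ell^{4/3}$ to $\ell^\infty$, and by interpolation from $\ell^{8/7}$ to $\ell^8$. For $g\in[0,\infty)^{\Lambda_j}$, the Cauchy--Schwarz inequality gives
\begin{align*}
 \sum_{\lambda\in\Lambda_j}g_\lambda\alpha_\lambda
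 &\leq\bE\sum_l\Psi_{j,l}(x,q)\sum_{\lambda\in\Lambda_j(x,l)}\chi_\lambda g_\lambda\\
 &\leq\Big(\bE\sum_l\Psi_{j,l}^2\Big)^{1/2}\Big(\sum_{\lambda,\lambda'}\pi_{\lambda\lambda'}g_\lambda g_{\lambda'}\Big)^{1/2}
 \lesssim\Big(\bE\sum_l\Psi_{j,l}^2\Big)^{1/2}\|g\|_{8/7}.
\end{align*}
By duality and \eqref{eq:bessel},
\[
 \|\alpha\|_8^2\leq\sum_j\|\alpha\|_{\ell^8(\Lambda_j)}^2\lesssim\bE\sum_{j,l}\Psi_{j,l}^2\lesssim\bE\|q\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S$ attain the minimum in $\sigma_{s,\kappa}(u_0)_2$, and let $f$ be the coefficient vector of $P_Su_0$. Then $\one_S\in\cW_1$ and $y_k=A_{i_k}f+\tilde\varepsilon_k$, where
\[
 \tilde\varepsilon_k\coloneqq F_{i_k}(u_0-P_Su_0)+\varepsilon_k.
\]
The pairs $(i_k,\tilde\varepsilon_k)$ are independent. By Proposition~\ref{prop:balancing}, $\bE\|\tilde\varepsilon_k\|^2\leq\eta^2$ with $\eta\coloneqq\sqrt b\,\sigma_{s,\kappa}(u_0)_2+\beta$. Propositions~\ref{prop:balancing} and~\ref{prop:coherence} allow us to apply Theorem~\ref{thm:abstract}. Since $\|u_0-\widehat u\|_{L^2}\leq\sigma_{s,\kappa}(u_0)_2+\|f-\widehat f\|_2$, we obtain \eqref{eq:error}.
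\end{proof}

To justify Remark~\ref{rem:time}, let $\Pi$ be the orthogonal projection of $L^2(0,T)$ that averages over the subintervals, and replace $A_i,y_k$ by $\Pi A_i,\Pi y_k$. Properties (b) and (c) persist because $(\Pi A_i)^*q=A_i^*\Pi q$. For $v\in\cM_{\leq j_0}$ we have $\partial_t^2Uv=U\Delta v$, so \eqref{eq:bernstein} and interpolation in $t$ give $\|\partial_tUv\|_{L^2}\lesssim2^{j_0}\|v\|_{L^2}$. Hence $\|(I-\Pi)PUv\|_{L^2}\lesssim\mu\|v\|_{L^2}$. For small $\mu$ we get $\|\Pi PUv\|_{L^2}\geq\frac12c_U\|v\|_{L^2}$, and (a) persists too.

\subsection{Proof of Theorem~\ref{thm:abstract}}\label{sec:abstract}
In this subsection constants depend only on $a,b,B$, and not on $C_*$. We impose finitely many lower bounds on $C_*$. We then choose $C_0$, in terms of $C_*$, so that \eqref{eq:m} implies
\begin{equation}\label{eq:JL}
 J\geq C_*\log(2s),\qquad JL\geq C_*\log(1/\gamma).
\end{equation}
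We use the norm
\[
 \|\xi\|_*\coloneqq\max_{w\in\cW_{3M}}\Big(\sum_\lambda w_\lambda\xi_\lambda^2\Big)^{1/2}.
\]
It is monotone in the moduli of the entries, and $\|\xi\|_*\leq\min\{\|\xi\|_2,\sqrt{3Ms}\,\|\xi\|_\infty\}$. By duality, (b) implies
\begin{equation}\label{eq:bounded}
 \|A_ig\|^2\leq Bt\kappa\|g\|_2^2\qquad\text{if }\one_{\supp g}\in\cW_t.
\end{equation}

\begin{lemma}[Thresholding]\label{lem:threshold}
For every $g\in\bR^\Lambda$, $\|\cT(g)-f\|_2\leq(1+\theta)\|g-f\|_*$.
\end{lemma}

\begin{proof}
Let $w$ be the maximizer that defines $\cT(g)$, and put $S'\coloneqq\{\lambda\colon w_\lambda\geq1/2\}$. The vector equal to $1$ on $S$ and to $(1-1/M)w$ elsewhere belongs to $\cW_M$. Comparing it with $w$, and using that $f=0$ off $S$, we get
\[
 \frac12\sum_{\lambda\in S\setminus S'}g_\lambda^2\leq\sum_{\lambda\in S}(1-w_\lambda)g_\lambda^2\leq\frac1M\sum_{\lambda\notin S}w_\lambda g_\lambda^2\leq\frac1M\|g-f\|_*^2.
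\]
Now $\cT(g)-f=(g-f)\one_{S\cup S'}-g\one_{S\setminus S'}$. The claim follows because $\one_{S\cup S'}\in\cW_{3M}$ and $\sqrt{2/M}\leq\theta$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
There is $C_2\geq1$ such that the following holds for large $C_*$. Let $g\in\bR^\Lambda$ be deterministic, with $d\coloneqq\|g-f\|_2>C_2\eta$, and let $g^+$ be obtained from $g$ by one step \eqref{eq:step}. Then, with $p\coloneqq J/4$,
\[
 \bE\|g^+-f\|_2^p\leq(1-\theta)^pd^p.
\]
\end{lemma}

\begin{proof}
Put $q_k\coloneqq y_k-A_{i_k}g=A_{i_k}(f-g)+\tilde\varepsilon_k$. By (a), $\bE\|q_k\|^2\leq(\sqrt b+1)^2d^2$. For the $J$ blocks $I$ of the batch, define
\[
 \xi^I\coloneqq\frac1n\sum_{k\in I}A_{i_k}^*q_k-G(f-g),\qquad\xi\coloneqq\med_I\xi^I,\qquad\alpha_\lambda\coloneqq\frac1J\sum_I\bE|\xi^I_\lambda|.
\]
The argument of $\cT$ in \eqref{eq:step} equals $f+(\mathrm{Id}-G/b)(g-f)+\xi/b$, and $\mathrm{Id}-G/b$ has norm at most $1-4\theta$. By Lemma~\ref{lem:threshold},
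\begin{equation}\label{eq:recursion}
 \|g^+-f\|_2\leq(1-3\theta)d+\frac2b\|\xi\|_*.
\end{equation}

We first bound $\alpha$ in two norms. By (a) and the Cauchy--Schwarz inequality, $\|\bE A_{i_k}^*\tilde\varepsilon_k\|_2\leq\sqrt b\,\eta$, so $\|\bE\xi^I\|_2\leq\sqrt b\,\eta$. For $w\in\cW_{3M}$, independence and (b) give
\[
 \sum_\lambda w_\lambda\bE(\xi_\lambda^I)^2\leq b\eta^2+\frac1{n^2}\sum_{k\in I}\bE\sum_\lambda w_\lambda(A_{i_k}^*q_k)_\lambda^2\leq\Big(\frac b{C_2^2}+\frac{3BM(\sqrt b+1)^2}{C_*}\Big)d^2.
\]
Set $\delta\coloneqq\theta b/44$. Since $\alpha_\lambda^2\leq\frac1J\sum_I\bE(\xi^I_\lambda)^2$, we have $\|\alpha\|_*\leq\delta d$ if $C_2$ and $C_*$ are large. Moreover, by (a) and (c),
\[
 \|\alpha\|_8\leq bd+\sqrt B(\sqrt b+1)d\lesssim d.
\]

Next we bound the moments of the median. Suppose that $\alpha_\lambda>0$, and let $t\geq2e$ and $J'\coloneqq(J+1)/2$. If $|\xi_\lambda|>t\alpha_\lambda$, then at least $J'$ of the independent events $|\xi_\lambda^I|>t\alpha_\lambda$ occur. By Markov's inequality their probabilities sum to at most $J/t$. Therefore
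\[
 \bP(|\xi_\lambda|>t\alpha_\lambda)\leq\frac{(J/t)^{J'}}{J'!}\leq\Big(\frac{2e}t\Big)^{J'}\leq\Big(\frac{2e}t\Big)^{2p}.
\]
Integrating, we get $\bE|\xi_\lambda|^p\leq2(2e\alpha_\lambda)^p$, which also holds when $\alpha_\lambda=0$.

Finally, put $\tau\coloneqq\delta d/\sqrt{3Ms}$ and $\Theta\coloneqq\max_\lambda|\xi_\lambda|/(\alpha_\lambda+\tau)$. Then
\[
 \|\xi\|_*\leq\Theta\big(\|\alpha\|_*+\tau\sqrt{3Ms}\big)\leq2\delta d\,\Theta.
\]
For large $C_*$, \eqref{eq:JL} gives $p\geq8$ and
\[
 \bE\Theta^p\leq2(2e)^p\sum_\lambda\Big(\frac{\alpha_\lambda}{\alpha_\lambda+\tau}\Big)^p\leq2(2e)^p\frac{\|\alpha\|_8^8}{\tau^8}\leq C(2e)^ps^4\leq11^p.
\]
By \eqref{eq:recursion} and Minkowski's inequality, the $L^p$ norm of $\|g^+-f\|_2$ is at most $(1-3\theta)d+44\delta d/b=(1-2\theta)d$.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $C_*$ be large and let $\cG$ be $\cG_3$ or $\cG_4$. Consider a list of at most $\ell$ vectors in the range of $\cT$, independent of the measurements in $\cG$. With probability at least $1-\ell e^{-JL/4}$, the vector $\widehat g$ of the list with the smallest score on $\cG$ satisfies
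\[
 \|\widehat g-f\|_2\lesssim\min_{g\text{ in the list}}\|g-f\|_2+\eta.
\]
\end{lemma}

\begin{proof}
Condition on the list, fix a member $g$, and put $d\coloneqq\|g-f\|_2$. The variables $\|A_{i_k}(f-g)\|^2$ have a common mean in $[ad^2,bd^2]$, and by \eqref{eq:bounded} they are at most $3BM\kappa d^2$. By Chebyshev's inequality, their average over a block lies in $[ad^2/2,2bd^2]$ except with probability $12BM\kappa/(an)\leq1/16$. By Markov's inequality, the average of $\|\tilde\varepsilon_k\|^2$ over a block is at most $16\eta^2$ except with probability $1/16$. By Hoeffding's inequality, both bounds hold on more than half of the $JL$ blocks, except with probability $e^{-2(3/8)^2JL}\leq e^{-JL/4}$. In that case the score of $g$ lies between $\sqrt{a/2}\,d-4\eta$ and $\sqrt{2b}\,d+4\eta$. A union bound over the list completes the proof.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
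There is $C_3$ such that the following holds for large $C_*$. For every deterministic $Q\subset S$, with probability at least $1-4JLe^{-\theta JL/8}$,
\begin{equation}\label{eq:refine}
 \|\cR(Q)-f\|_2\leq C_3\eta+\frac{\|f-f\one_Q\|_2}{10\,s^{3/2}}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta\coloneqq\|f-f\one_Q\|_2$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tr} in the following form. If $X_k$ are independent positive semidefinite matrices of order at most $s$ and norm at most $\rho$, and $\sum_k\bE X_k\geq\mu_0\,\mathrm{Id}$, then $\sum_kX_k\geq\frac12\mu_0\,\mathrm{Id}$ except with probability $se^{-\mu_0/(8\rho)}$.

Fix a block $I_r$ of $\cG_1$. Apply this inequality to the compressions of $A_{i_k}^*A_{i_k}$ to $\bR^Q$, with $\mu_0=anL$ and, by \eqref{eq:bounded}, $\rho=B\kappa$. Apply also Markov's inequality. For large $C_*$ we find that, except with probability $se^{-L}+e^{-\theta L/2}\leq e^{-\theta L/4}$,
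\begin{gather*}
 \frac1{nL}\sum_{k\in I_r}\|A_{i_k}g\|^2\geq\frac a2\|g\|_2^2\qquad\text{for all $g$ supported in }Q,\\
 \frac1{nL}\sum_{k\in I_r}\|y_k-A_{i_k}(f\one_Q)\|^2\leq e^{\theta L/2}(\sqrt b\,\Delta+\eta)^2.
\end{gather*}
If $g$ is the least squares solution, then $(A_{i_k}(g-f\one_Q))_{k\in I_r}$ is an orthogonal projection of $(y_k-A_{i_k}(f\one_Q))_{k\in I_r}$. The two bounds thus give $\|g-f\one_Q\|_2\lesssim e^{\theta L/4}(\Delta+\eta)$, and Lemma~\ref{lem:threshold} yields
\begin{equation}\label{eq:init}
 \|g^{r,0}-f\|_2\lesssim e^{\theta L/4}(\Delta+\eta).
\end{equation}
The blocks are independent, so \eqref{eq:init} holds for some $r$ except with probability $e^{-\theta JL/4}$.

Condition on the measurements in $\cG_1$, fix such an $r$, and put $d_l\coloneqq\|g^{r,l}-f\|_2$. Let $\mathcal E_l$ be the event that $d_0,\dots,d_{l-1}$ all exceed $C_2\eta$. The $l$-th batch is independent of $\mathcal E_l$ and $g^{r,l-1}$. By Lemma~\ref{lem:step} and induction, $\bE[d_L^p\one_{\mathcal E_L}]\leq e^{-\theta pL}d_0^p$. Hence the event $\mathcal E_L\cap\{d_L>e^{-\theta L/2}d_0\}$ has probability at most $e^{-\theta pL/2}=e^{-\theta JL/8}$. Outside it,
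\[
 \min_{0\leq l\leq L}d_l\leq\max\{C_2\eta,e^{-\theta L/2}d_0\}\lesssim\eta+e^{-\theta L/4}\Delta.
\]
By Lemma~\ref{lem:select}, $\|\cR(Q)-f\|_2$ obeys the same bound with a larger constant, except with probability $J(L+1)e^{-JL/4}$. Since $L\geq C_*\log(2s)$, this gives \eqref{eq:refine} for large $C_*$. The three exceptional probabilities sum to at most $4JLe^{-\theta JL/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Call \emph{level sets} the sets $\{\lambda\colon|f_\lambda|>t\}$ with $t\geq0$. They are deterministic subsets of $S$, and there are at most $s+1$ of them. We work on the event that \eqref{eq:refine} holds for all of them. We claim that
\begin{equation}\label{eq:good}
 \|\cR(Q_k)-f\|_2\leq2C_3\eta\qquad\text{for some }k.
\end{equation}

Suppose that $Q_k$ is a level set, as $Q_0=\emptyset$ is. Put $g\coloneqq\cR(Q_k)$ and
\[
 \delta\coloneqq\frac{\|f-f\one_{Q_k}\|_2}{5\,s^{3/2}},
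\]
so that $\|g-f\|_2\leq C_3\eta+\delta/2$. If $\delta\leq2C_3\eta$, then \eqref{eq:good} holds. Otherwise $\|g-f\|_\infty\leq\delta$. Also $\delta>0$, so $|Q_k|<s$ and the procedure continues.

Let $f_1^*\geq f_2^*\geq\cdots$ be the sorted moduli of the entries of $f$, followed by zeros. Since $Q_k$ is a level set, $f^*_{|Q_k|+1}\geq\|f-f\one_{Q_k}\|_2/\sqrt s=5s\delta$, while $f_{s+1}^*=0$. So $f_l^*-f_{l+1}^*\geq5\delta$ for some $l$ with $|Q_k|<l\leq s$. Sorting does not increase distances in $\ell^\infty$. Hence the index $l$ chosen by the procedure satisfies $g_l^*-g_{l+1}^*\geq3\delta$, and therefore
\[
 Q_{k+1}=\{\lambda\colon|f_\lambda|>g_{l+1}^*+\delta\}.
\]
This is a level set with more elements than $Q_k$. The second alternative can thus occur at most $s$ times in a row, which proves \eqref{eq:good}.

The list of the vectors $\cR(Q_k)$ has at most $s+1$ members. They lie in the range of $\cT$ and are independent of the measurements in $\cG_4$. Lemma~\ref{lem:select} and \eqref{eq:good} give $\|\widehat f-f\|_2\lesssim\eta$. By \eqref{eq:JL}, for large $C_*$ the total probability of failure is at most
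\[
 5(s+1)JLe^{-\theta JL/8}\leq e^{-\theta JL/16}\leq\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds}
Put $h\coloneqq2^{-j_0}$ and $\beta\coloneqq1/(2C_1)$, so that a successful reconstruction has error at most $1/2$. Constants may now depend on $C_1$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}\textup{(i)}]
We construct a signal that radiates mostly into a thin strip. Let
\[
 v(y)\coloneqq h^{-3/2}\sum_{k=1}^\kappa\psi(y_1/h-k)\,\phi(y_2/h)\,\phi(y_3/h).
\]
This is a sum of $\kappa$ wavelets, supported in a ball of radius $\lesssim\kappa h$ around the origin. If $c$ is small, this radius and $h$ are less than $\min\{1,\tau_0/2\}$. The translates of $\psi$ sum to $1$, so $\partial_1v$ is supported in two balls of radius $\lesssim h$. By \eqref{eq:wavelets} and \eqref{eq:means}, for $x\in\Sigma$,
\[
 \big\|\cS_x|\partial_1v|\big\|\lesssim1,\qquad\big\|\cS_x|\nabla v|\big\|\lesssim\kappa,\qquad\big\|\cS_x|v|\big\|\lesssim\kappa h.
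\]
The divergence theorem gives $\int_{B_t(x)}\partial_1v=t^2\int_{\mathbb S^2}\omega_1v(x+t\omega)\,\diff\omega$. Differentiate in $t$, and note that $t\omega_1=-x_1+O(\kappa h)$ whenever $x+t\omega\in\supp v$. We obtain
\[
 |x_1|\,|(\cS_xv)'|\lesssim\cS_x|\partial_1v|+\cS_x|v|+\kappa h\,\cS_x|\nabla v|.
\]
Since $\kappa^2h\leq1$, formula \eqref{eq:kirchhoff} gives $|x_1|\,\|Uv(x,\cdot)\|\lesssim1$. Moreover $Uv(x,\cdot)=0$ if $|x|>T+\tau_0/2$.

Let $C'\geq1$ be a constant and put $Z\coloneqq\{x\in\Sigma\colon|x|\leq T+\tau_0/2,\ |x_1|\leq C'/\kappa\}$. A dyadic decomposition in $|x_1|$ and Lemma~\ref{lem:slab} give
\[
 \int_{\Sigma\setminus Z}\|Uv(x,\cdot)\|^2\,\diff\sigma(x)\lesssim\frac\kappa{C'}.
\]
Take $u_0=\pm v/\sqrt\kappa$, which has norm $1$. Let $\varepsilon_k\coloneqq-F_{i_k}u_0$ if $E_{i_k}\cap Z=\emptyset$, and $\varepsilon_k\coloneqq0$ otherwise. Then $\bE\|\varepsilon_k\|^2\lesssim1/C'$, so \eqref{eq:noise} holds for a large $C'$, which we now fix.

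By Lemma~\ref{lem:slab} and $h\leq1/\kappa$, a random detector meets $Z$ with probability at most $C''/\kappa$, and this is at most $1/2$ if $C$ is large. With probability at least $e^{-2C''m/\kappa}$ no sampled detector meets $Z$. All measurements then vanish for both signs of $u_0$, and the reconstruction fails for at least one sign. Hence $2\gamma\geq e^{-2C''m/\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\textup{(ii)}]
\emph{Step 1: a random sparse signal.} Let $D\coloneqq\lfloor s/\kappa\rfloor$. Then $D\geq s^{1/3}/2$, so $D$ is large if $C$ is large. Let $Q\subset\Lambda_{j_0}$ index a $D\times D\times D$ array of consecutive translates of one wavelet. We can place it within distance $\lesssim Dh\leq c$ of the origin, so that all supports lie in $B_1$.

For a small constant $c_0$, put $s'\coloneqq\lfloor c_0\kappa D\rfloor\leq s$ and $H\coloneqq\lfloor D^3/s'\rfloor$. Then $H\geq4s^2/\kappa^3$. Choose $s'$ disjoint subsets of $Q$ of size $H$. From each of them draw, independently and uniformly, one index and one sign. Let $f$ have the corresponding entries $\pm1/\sqrt{s'}$, and let $u_0\coloneqq\sum_\lambda f_\lambda\phi_\lambda$.

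A shell contains $\lesssim D^2$ elements of $Q$, and hence $\lesssim D^2/H\lesssim c_0\kappa$ elements of $\supp f$ on average. If $x,x'\in\Sigma$, $|x-x'|\leq1/D$ and $\lambda\in Q$, then
\[
 \big|(|x-z_\lambda|-|x|)-(|x'-z_\lambda|-|x'|)\big|\lesssim|z_\lambda|\,|x-x'|\lesssim h.
\]
So the intersection of any shell with $Q$ is covered by a bounded number $C'$ of shells centered on a fixed $1/D$-net of $\Sigma$. Only $O(D^3)$ of the latter meet $Q$. For small $c_0$, Chernoff's bound shows that each of them contains more than $\kappa/C'$ elements of $\supp f$ with probability at most $2^{-\kappa/C'}$. Since $\kappa\geq C\log(2s)$, the set $\supp f$ is $(s,\kappa)$-sparse with probability at least $9/10$.

\emph{Step 2: size of the traces.} Put $\|q\|_h^2\coloneqq\|q\|^2+h^2\|q'\|^2$. Fix $i$ and condition on an $(s,\kappa)$-sparse support. By \eqref{eq:traces}, $\|F_i\phi_\lambda\|_h\lesssim1$. Since $\diam(E_i)\leq h$, at most $O(\kappa)$ of the functions $F_i\phi_\lambda$ with $\lambda\in\supp f$ are nonzero near any given time. Hence $\|A_if\|_h$ has mean square $O(1)$, and it is a convex function of the signs with Lipschitz constant $\rho\lesssim(\kappa/s')^{1/2}\lesssim D^{-1/2}$.

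By Talagrand's inequality \cite[Theorem 4.7]{LT}, the norm of a Rademacher sum with Lipschitz constant $\rho$ exceeds its median by $t$ with probability at most $4e^{-t^2/(8\rho^2)}$. So $\|A_if\|_h\leq C''$ except with probability $4e^{-c'D}$. We may assume that $m\leq s^2\leq64D^6$, since otherwise there is nothing to prove. For large $D$, with probability at least $9/10$ we then have $\|A_{i_k}f\|_h\leq C''$ for all $k$.

\emph{Step 3: quantization.} The function $A_if$ is supported in an interval of length $\lesssim Dh$ that does not depend on $f$. Divide this interval into $D'$ equal parts, where $D'$ is a large constant multiple of $D$. Project $A_if$ on the corresponding step functions, and round its $D'$ coordinates in the basis of normalized indicators to the nearest points of $(\beta/\sqrt{D'})\,\bZ$. If $\|A_if\|_h\leq C''$, each of the two operations changes the function by at most $\beta/2$. The result is described by a point of $\bZ^{D'}$ of norm $\lesssim\sqrt{D'}$, so it takes at most $e^{O(D)}$ values.

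Let $\varepsilon_k$ be the noise that performs this quantization when $\|A_{i_k}f\|_h\leq C''$, and $\varepsilon_k\coloneqq0$ otherwise. It depends only on $i_k$ and $f$, and $\|\varepsilon_k\|\leq\beta$.

\emph{Step 4: counting.} With probability at least $\frac9{10}\cdot\frac12-\frac1{10}\geq\frac14$, all measurements are quantized and the reconstruction succeeds. Fix $i_1,\dots,i_m$ and the internal randomness of the map. Quantized data then lead to at most $e^{O(mD)}$ outputs. Two of our signals within distance $1/2$ of one output differ in at most $s'/2$ of the $s'$ draws. So each output is successful for at most $2^{s'}(2H)^{s'/2}$ of the $(2H)^{s'}$ signals. Therefore
\[
 \frac14\leq e^{O(mD)}\Big(\frac2H\Big)^{s'/2},
\]
which gives $m\gtrsim(s'/D)\log(H/2)\gtrsim\kappa\log(2s^2/\kappa^3)$. The laws of the $i_k$ played no role.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} B.~Adcock, C.~Boyer, and S.~Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. \emph{Information and Inference}, 10, 2021. arXiv:1806.03789.

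\bibitem{ABG} B.~Adcock, S.~Brugiapaglia, and A.~Gupta. The devil in the (de)tails: an improved recovery guarantee for sparse approximation. arXiv:2606.26459, 2026.

\bibitem{ACS} G.~S. Alberti, P.~Campodonico, and M.~Santacesaria. Compressed sensing photoacoustic tomography reduces to compressed sensing for undersampled Fourier measurements. \emph{SIAM J. Imaging Sci.}, 14:1039--1077, 2021.

\bibitem{split1} G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577, 2023.

\bibitem{split2} G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso. Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI. arXiv:2501.01929, 2025.

\bibitem{Ar} S.~Arridge, P.~Beard, M.~Betcke, B.~Cox, N.~Huynh, F.~Lucka, O.~Ogunlade, and E.~Zhang. Accelerated high-resolution photoacoustic tomography via compressed sensing. \emph{Phys. Med. Biol.}, 61:8908, 2016.

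\bibitem{BCDH} R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{BBW} C.~Boyer, J.~Bigot, and P.~Weiss. Compressed sensing with structured sparsity and structured acquisition. \emph{Appl. Comput. Harmon. Anal.}, 46, 2019. arXiv:1505.01619.

\bibitem{BIK} W.~Burstein, A.~Iosevich, and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312, 2004.

\bibitem{DIPW} K.~Do Ba, P.~Indyk, E.~Price, and D.~P. Woodruff. Lower bounds for sparse recovery. In \emph{Proceedings of SODA}, 2010.

\bibitem{Do} D.~L. Donoho. Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.}, 2, 1995.

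\bibitem{Fe} A.~Felisi. Recovery guarantees for compressed sensing photoacoustic tomography. arXiv:2502.08846, 2025.

\bibitem{HN} M.~Haltmeier and L.~V. Nguyen. Analysis of iterative methods in photoacoustic tomography with variable sound speed. \emph{SIAM J. Imaging Sci.}, 10:751--781, 2017.

\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.

\bibitem{HIS} C.~Hegde, P.~Indyk, and L.~Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem{JTK} P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{Advances in Neural Information Processing Systems}, 2014.

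\bibitem{KK} P.~Kuchment and L.~Kunyansky. Mathematics of thermoacoustic tomography. \emph{European J. Appl. Math.}, 19:191--224, 2008.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{NSW} V.~Nakos, Z.~Song, and Z.~Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. In \emph{Proceedings of FOCS}, 2019.

\bibitem{PS} S.~Petra and C.~Schn\"orr. Average case recovery analysis of tomographic compressive sensing. \emph{Linear Algebra Appl.}, 441:168--198, 2014.

\bibitem{PL} J.~Provost and F.~Lesage. The application of compressed sensing for photo-acoustic tomography. \emph{IEEE Trans. Med. Imaging}, 28:585--594, 2009.

\bibitem{SZ} M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput. System Sci.}, 58, 1999.

\bibitem{Sa} M.~Sandbichler, F.~Krahmer, T.~Berer, P.~Burgholzer, and M.~Haltmeier. A novel compressed sensing scheme for photoacoustic tomography. \emph{SIAM J. Appl. Math.}, 75:2475--2494, 2015.

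\bibitem{Tr} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{WY} Y.~Wang and W.~Yin. Sparse signal reconstruction via iterative support detection. \emph{SIAM J. Imaging Sci.}, 3, 2010.

\end{thebibliography}

\appendix

\section{Area estimate for slabs}\label{app:slab}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
The idea is to test the upper bound in Assumption~\ref{ass:stab} on a thin needle, which radiates mostly in the plane orthogonal to it. Let $d_0\coloneqq\operatorname{dist}(\Omega_1,\Sigma)$. Choose $\rho\in(0,d_0/2]$ with $\overline{B_{1+2\rho}}\subset\Omega_1$, and put $\tau_0\coloneqq\rho/8$. We may assume that $\delta\leq\min\{1,d_0/2\}$.

We first show that, for $z'\in B_{1+\rho}$, the set
\[
 Z(z')\coloneqq\{x\in\Sigma\colon|x-z'|\leq T-\tau_0,\ |(x-z')\cdot\mathbf n|\leq\delta\}
\]
has area $\lesssim\delta$. For small $\epsilon\leq\delta$, consider the cylinder with center $z'$, axis $\mathbf n$, length $2\epsilon$ and radius $\epsilon\delta$. Take $v\in C_c^\infty(\Omega_1)$ supported in it, with $0\leq v\leq1$ and $\int v\geq\epsilon^3\delta^2$. If $x\in Z(z')$ and $y\in\supp v$, then
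\[
 |x-y|^2-|x-z'|^2=|y-z'|^2-2(x-z')\cdot(y-z')=O(\epsilon\delta).
\]
So $W(t)\coloneqq t\,\cS_xv(t)$, $t>0$, is supported in an interval $I$ of length $\lesssim\epsilon\delta$ around $|x-z'|$. For small $\epsilon$, this interval lies in $(0,T)$ for all $x\in Z(z')$. By \eqref{eq:kirchhoff}, $W'=Uv(x,\cdot)$, and therefore
\[
 \epsilon^3\delta^2\leq\int v=4\pi\int_ItW(t)\,\diff t\lesssim|I|^{3/2}\|Uv(x,\cdot)\|.
\]
Thus $\|Uv(x,\cdot)\|^2\gtrsim\epsilon^3\delta$ on $Z(z')$. The integral of this function over $\Sigma$ is at most $C_U^2\|v\|_{L^2}^2\lesssim\epsilon^3\delta^2$. It follows that $|Z(z')|\lesssim\delta$.

Now let $x$ belong to the set in the statement, and put $r\coloneqq|x-z|\geq d_0$. Fix an orthonormal basis $\mathbf e_1,\mathbf e_2$ of $\mathbf n^\perp$. Since $\delta\leq r/2$, one of the vectors $\mathbf e\in\{\pm\mathbf e_1,\pm\mathbf e_2\}$ satisfies $(x-z)\cdot\mathbf e\geq r/2$. As $\rho\leq r/2$,
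\[
 |x-z-\rho\mathbf e|^2\leq r^2-\rho r+\rho^2\leq(r-\rho/4)^2,
\]
so $|x-z-\rho\mathbf e|\leq T-\tau_0$. Moreover $(x-z-\rho\mathbf e)\cdot\mathbf n=(x-z)\cdot\mathbf n$. The set in the statement is therefore covered by the four sets $Z(z+\rho\mathbf e)$, and the lemma follows.
\end{proof}

\end{document}
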